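# On covering graphs by star forests and other classes of forests: the exact approximation thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The star arboricity of a graph $G$ is the least number of star forests that partition its edges. Computing it is the integer covering problem associated with the star forest polytope $SFP(G)$. It can be approximated within a factor 2 by splitting each forest of an optimal forest decomposition into two star forests. We prove that every smaller constant factor is NP-hard to achieve, even on bipartite graphs.

More generally, let $\mathcal C$ be any class of forests that contains an edge and is closed under subgraphs and disjoint unions. Let $h$ be the supremum of the heights $j$ such that $\mathcal C$ contains every tree of height $j$. For partitioning a simple graph into members of $\mathcal C$, we show that the asymptotic approximation threshold and the asymptotic integrality gap both equal $1+1/h$ if $1\le h<\infty$, and 1 otherwise. The algorithms are Las Vegas, and the algorithmic lower bounds are NP-hardness results. The main step is that every simple graph of arboricity $a\ge2$ splits into $(1+1/h)a+O(\log a)$ forests of height at most $h$, whatever its maximum degree. The same holds for multigraphs with error term $O((a\log a)^{2/3})$.

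**Keywords:** Star forest · Star arboricity · Polyhedral combinatorics · Integer decomposition · Hardness of approximation

## 1 Introduction

A *star forest* is a graph whose components are stars. The star forest polytope $SFP(G)$ of $G=(V,E)$ is the convex hull of the incidence vectors of the star forests in $G$. Two problems are naturally attached to it. Linear optimization over $SFP(G)$ is the Maximum Weight Star Forest Problem. Writing the all-ones vector as a sum of as few vertices of $SFP(G)$ as possible gives the *star arboricity* $st(G)$, introduced by Akiyama and Kano [2]. Its directed version models wavelength assignment in optical networks [7]. For both problems, the basic algorithm solves the corresponding problem for forests and then splits each forest into two star forests. This gives the $\frac12$-approximation of Nguyen et al. [20] for the first problem. For the second it gives a 2-approximation, through the bounds $a(G)\le st(G)\le 2a(G)$, where $a(G)$ is the arboricity.

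Earlier work on the covering problem follows two lines. The first is extremal. Following Algor and Alon [3], Alon, McDiarmid and Reed [5] proved $st(G)\le a(G)+O(\log\Delta)$ for simple graphs of maximum degree $\Delta$, and constructed graphs with $st(G)=2a(G)$. Merker and Postle [17] introduced the analogous parameter for forests of bounded diameter. Harris, Su and Vu [14] obtained $(1+\varepsilon)a(G)$ forests of diameter $O(1/\varepsilon)$ when $a(G)$ is large in terms of $1/\varepsilon$ and $\log\Delta$. For linear forests, asymptotically tight bounds are given in [4,6]. The second line concerns complexity. Deciding whether $st(G)\le2$ is NP-complete [13], and similar results hold for other values and other classes of forests [10,15]. See [16] for a general account of such covering numbers. These results exclude ratios below $3/2$ for star arboricity. We know of no stronger lower bound, and they leave open the possibility of an algorithm with additive error one.

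On the polyhedral side, Aïder et al. [1] described $SFP(G)$ for trees and cycles. Our starting point is the paper of Nguyen, Nguyen, Nguyen and Vu [21] on 4-cactus graphs,¹ which proposes using $SFP(G)$ to design approximation algorithms for general graphs. We determine how far this approach can go for the covering problem, and show that no other polynomial-time method goes further unless P = NP.

We treat every class $\mathcal C$ of forests that contains an edge and is closed under subgraphs and disjoint unions. On simple graphs, the answer depends only on the height $h$ up to which $\mathcal C$ contains all trees. If $1\le h<\infty$, a Las Vegas algorithm attains the asymptotic ratio $1+1/h$, every smaller ratio is NP-hard, and $1+1/h$ is also the asymptotic integrality gap of the polytope. If $h=0$ or $h=\infty$, the asymptotic ratio and gap are 1. Thus the threshold is 2 for star forests and caterpillar forests, $1+1/\lfloor D/2\rfloor$ for forests of diameter at most $D\ge2$, and $1+1/p$ for forests of pathwidth at most $p\ge1$.

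Section 2 contains the decomposition algorithms. Section 3 proves the matching lower bounds and the classification, which is Theorem 5. Section 4 lists some remaining questions.

We close this section with notation. Graphs have no loops, and are simple unless called multigraphs. The edges of a multigraph are listed individually in the input, and degrees count multiplicities. For $U\subseteq V$, $e(U)$ is the number of edges with both ends in $U$. A forest has *height at most $h$* if each component has a root within distance $h$ of all its nodes. We write $T(h,N)$ for the complete $N$-ary tree of height $h$. A graph is *$k$-degenerate* if it has an acyclic orientation with all out-degrees at most $k$. A *Las Vegas algorithm* always returns a correct output and runs in expected polynomial time.

¹ We do not use the linear description stated in [21], which needs an amendment. For two triangles $cab$ and $cde$ sharing the node $c$, the inequality $x(E)+x_{de}\le4$ is valid. It is tight at the affinely independent star forests $\{ca,cb,cd,ce\}$, $\{ab,cd,de\}$, $\{ab,ce,de\}$, $\{ca,cb,de\}$, $\{ca,ab,de\}$, $\{cb,ab,de\}$. It therefore defines a facet, although its coefficients are not all in $\{0,1\}$.

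## 2 Upper bounds for general graphs: shallow forests and forests of bounded degree

We first define the classes under study and the parameter that governs them.

**Definition 1.** (Forest class) A *forest class* is a class $\mathcal C$ of forests that contains $K_2$ and is closed under isomorphism, subgraphs and disjoint unions. Its *height* is
$$h(\mathcal C)=\sup\{h\ge0:\ T(h,N)\in\mathcal C\text{ for all }N\}.$$
Let $P_{\mathcal C}(G)$ be the convex hull of the incidence vectors of the subgraphs of $G$ that belong to $\mathcal C$. Let $a_{\mathcal C}(G)$ be the least number of such subgraphs that partition $E$, and put
$$a^*_{\mathcal C}(G)=\min\{\lambda\ge0:\ \mathbf 1\in\lambda P_{\mathcal C}(G)\}.$$

The number $a^*_{\mathcal C}(G)$ is the value of the linear relaxation, so $a^*_{\mathcal C}(G)\le a_{\mathcal C}(G)$. For star forests, $P_{\mathcal C}(G)=SFP(G)$ and $h(\mathcal C)=1$. A class of height at least $h$ contains every forest of height at most $h$. A class has height 0 exactly when its members have bounded degree, and infinite height exactly when it contains all forests.

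We use the following two known results.

**Lemma 1.** [19,9] *A multigraph is a union of $k$ forests if and only if $e(U)\le k(|U|-1)$ for every nonempty $U\subseteq V$. The forests can be found in polynomial time.*

**Lemma 2.** (Local Lemma [18]) *Consider finitely many events, each determined by some members of a finite family of independent random variables. Suppose that each event has probability at most $p$ and shares variables with at most $D$ other events, where $\mathrm e\,p(D+1)\le1$. Then some outcome avoids all the events. If the variables can be sampled and the events tested in polynomial time, a Las Vegas algorithm finds such an outcome.*

Random choices decompose graphs whose maximum degree is not too large, and a greedy rule decomposes acyclic digraphs. The next definition describes digraphs on which the two methods can share one set of colors.

**Definition 2.** ($(g,t)$-digraph) A *$(g,t)$-digraph* is a digraph with all out-degrees at most $g$, together with a partition of its arcs into sets $D_0$ and $D_1$ such that:

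- $D_0$ has no directed cycle (parallel arcs are allowed);
- every node meets at most $t$ arcs of $D_1$, and no two arcs of $D_1$ have both the same tail and the same head.

**Lemma 3.** *Let $h\ge1$, $2\le g\le t$ and $\rho=12\lceil10\ln t\rceil\le g$. A Las Vegas algorithm partitions any $(g,t)$-digraph into $g+\lceil g/h\rceil+\rho$ forests of height at most $h$, with all arcs directed towards the roots. If $D_1=\emptyset$, then for every $g\ge1$ a deterministic polynomial-time algorithm does so with $g+\lceil g/h\rceil$ forests.*

*Proof.* Put $m=\lceil g/h\rceil$ and $K=g+m+\rho$. We color the arcs with $1,\dots,K$ in two steps. If $D_1=\emptyset$, we set $\rho=0$ and $R_v=\emptyset$ for all $v$, and skip Step 1.

*Step 1: the arcs of $D_1$.* We find a set $R_v$ of at most $\rho$ colors for each node $v$, and a coloring of $D_1$, with two properties: each arc $vu\in D_1$ has a color in $R_u\setminus R_v$, and arcs with the same tail have distinct colors. This step is the method of random center colors from [5,11].

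Let $s=\lceil10\ln t\rceil$ and $p=s/g$. Put each of the colors $1,\dots,g+\rho$ in $R_v$ independently with probability $p$. Call $v$ *bad* if $|R_v|>\rho$, or if the sets $R_u\setminus R_v$ with $vu\in D_1$ have no system of distinct representatives.

Since $\mathbb E|R_v|\le2s=\rho/6$, the Chernoff bound gives $\Pr(|R_v|>\rho)\le2^{-\rho}\le t^{-3}$. Now fix $R_v$ with $|R_v|\le\rho$, and choose $g$ colors of $\{1,\dots,g+\rho\}\setminus R_v$. The heads of the arcs of $D_1$ leaving $v$ are distinct, so their sets are independent. Add independent dummy sets until there are $g$ sets. Membership then defines a random $g\times g$ bipartite graph with edge probability $p$.

If this graph has no perfect matching, Hall's theorem gives $i$ nodes on one side and $g+1-i$ on the other that span no edge, with $1\le i\le(g+1)/2$. This has probability at most
$$2\sum_{i\ge1}g^{2i}\,\mathrm e^{-pig/2}\le2\sum_{i\ge1}t^{-3i}\le4t^{-3}.$$
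Hence $v$ is bad with probability at most $5t^{-3}$.

This event depends on at most $g+1$ of the sets, and each set affects at most $t+1$ events. We have $(g+1)(t+1)\le4t^2$ and $t\ge\rho\ge84$, so $\mathrm e\cdot5t^{-3}\cdot4t^2<1$. Lemma 2 gives sets with no bad node, and the representatives color $D_1$.

*Step 2: the arcs of $D_0$.* Process the nodes in an order in which the head of each arc of $D_0$ precedes its tail. At a node $v$, list the outgoing arcs with those of $D_1$ first. These arcs will have distinct colors outside $R_v$. We also define labels $\delta_v(c)$, with $\delta_v(c)=0$ if no arc of color $c$ leaves $v$. We maintain
$$\delta_v(c)\le\lceil i/m\rceil\quad\text{if the $i$-th arc leaving $v$ has color }c.\tag{1}$$

If the $i$-th arc is in $D_1$ and has color $c$, put $\delta_v(c)=1$. Suppose instead that it is $vu\in D_0$, and let $j=\lceil i/m\rceil$. By (1) at $u$, at most $g-(j-1)m$ colors $c$ have $\delta_u(c)\ge j$. So at least
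$$K-g+(j-1)m=jm+\rho$$
colors have $\delta_u(c)\le j-1$. At most $\rho+i-1<jm+\rho$ colors belong to $R_v$ or appear on earlier arcs leaving $v$. We can therefore give $vu$ an available color $c$ with $\delta_u(c)\le j-1$. Setting $\delta_v(c)=\delta_u(c)+1$ preserves (1).

At the end, every arc $vu$ of color $c$ satisfies $\delta_v(c)=\delta_u(c)+1$. For an arc of $D_1$, this holds because $c\in R_u$ forces $\delta_u(c)=0$. Each node has at most one outgoing arc of color $c$. Hence color $c$ contains no cycle, since a node of maximum label on a cycle would have two. All labels are at most $\lceil g/m\rceil\le h$, so each color class has height at most $h$. $\square$

To apply Lemma 3, we arrange the nodes in layers of small degree. The usual peeling by degree [8] doubles the out-degree, which we cannot afford. A closure step reduces the loss to an additive 1.

**Lemma 4.** *Let $G$ be a multigraph of arboricity at most $a$, where $a\ge1$, and let $k=a+1$. In polynomial time we can partition $V$ into layers $L_1,\dots,L_s$ such that, for every $i$:*

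- *$G[L_i]$ has maximum degree at most $2k^2$;*
- *the multigraph $G_i$ has arboricity at most $k$, where $G_i$ is obtained from $G[L_1\cup\dots\cup L_i]$ by identifying $L_1\cup\dots\cup L_{i-1}$ into one node $*$ and deleting loops. For $i=1$, the node $*$ is isolated.*

*Proof.* Let $n=|V|\ge1$, and let $B_0$ be the set of nodes of degree greater than $2ak$. The degrees sum to at most $2an$, so $|B_0|<n/k$. Choose $B\supseteq B_0$ maximizing $e(B)-k|B|$. This is a minimum cut computation. Since $e(B)\le a|B|$,
$$-|B|\ \ge\ e(B)-k|B|\ \ge\ -k|B_0|\ >\ -n.$$
Thus $L=V\setminus B$ is nonempty, and its nodes have degree at most $2k^2$. We make $L$ the last layer.

For $U\subseteq L$, the choice of $B$ gives $e(B\cup U)-e(B)\le k|U|$. This is the condition of Lemma 1 for $U\cup\{*\}$ after $B$ is identified into $*$. For sets avoiding $*$, the condition is inherited from $G$. So the last layer has both properties. The other layers are obtained by applying the same argument to $G[B]$. $\square$

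**Theorem 1.** *Let $h\ge1$ and let $G$ have arboricity $a\ge2$. A Las Vegas algorithm partitions $G$ into forests of height at most $h$, using at most*

- *$(1+1/h)a+O(\log a)$ forests if $G$ is simple;*
- *$(1+1/h)a+O((a\log a)^{2/3})$ forests if $G$ is a multigraph.*

*The implied constants are absolute.*

*Proof.* If $a$ is below a suitable absolute constant, $2a$ star forests suffice. So assume that $k=a+1$ is large, and put $t=2k^2$. Take the layers of Lemma 4 and split each $G_i$ into $k$ forests. In each forest, root the component of $*$ at $*$, root the other components arbitrarily, and orient all edges towards the roots. This orients $G$ with all out-degrees at most $k$. Every arc between two layers points to the earlier one.

*Case 1: $G$ is simple.* Let $D_0$ consist of the arcs between layers and $D_1$ of the arcs inside layers. This is a $(k,t)$-digraph. Lemma 3 gives $k+\lceil k/h\rceil+O(\log k)$ forests.

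*Case 2: $G$ is a multigraph.* Put $g=\lceil(k\ln k)^{1/3}\rceil$ and $J=\lceil k/g\rceil+g$. We split $G$ into $J$ $(g,t)$-digraphs, reorienting some edges inside layers.

Fix a layer $L_i$. For each ordered pair $v,u\in L_i$, group the arcs from $v$ to $u$ into *bundles* of size $g$, leaving fewer than $g$ arcs over. Call an arc of $G_i$ *loose* if it is left over or its head is $*$. Let $\ell_v$ be the number of loose arcs leaving $v$. Form a multigraph $G_i'$ on $L_i\cup\{*\}$ with one edge for each bundle, and with $\lfloor\ell_v/g\rfloor+g$ edges from each $v\in L_i$ to $*$.

We claim that $G'_i$ has arboricity at most $J$. Redirect every loose arc of $G_i$ to $*$. Each of the $k$ rooted forests remains a forest, because out-degrees stay at most 1 and no directed cycle appears. Let $G_i''$ be $G_i'$ with $g$ edges $v*$ removed for every $v$. The redirected multigraph contains $g$ edge-disjoint copies of $G_i''$ on the same nodes. Hence every nonempty set $U$ spans at most $(k/g)(|U|-1)$ edges of $G''_i$. The removed edges form $g$ stars, so the claim follows from Lemma 1.

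Next, list the loose arcs leaving $v$ so that arcs with the same head are consecutive, and deal them cyclically to the edges $v*$ of $G_i'$. Each such edge receives at most $g$ arcs. No two of them have the same head in $L_i$, since there are at least $g$ edges $v*$.

Split $G'_i$ into $J$ forests, rooted and oriented as before. In the $j$-th forest, replace each bundle edge by its bundle, oriented like that edge, and each edge $v*$ by the loose arcs dealt to it. Taking the union over all layers gives the $j$-th piece of $G$.

Each piece has all out-degrees at most $g$. Let $D_1$ consist of its loose arcs inside layers, and let $D_0$ be the rest. An arc of $D_0$ either points to an earlier layer or follows a rooted forest inside its layer, so $D_0$ is acyclic. Thus each piece is a $(g,t)$-digraph. Since $k$ is large, Lemma 3 applies. The total number of forests is
$$J\bigl(g+\lceil g/h\rceil+O(\log k)\bigr)=(1+1/h)k+O\Bigl(g^2+\frac{k\log k}{g}\Bigr),$$
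as required. $\square$

We turn to classes of height 0. Here the arboricity is no longer a useful lower bound, and we round a compact linear program instead. The rounding extends the random splitting used for linear forests in [4,6].

**Theorem 2.** *Let $\mathcal C$ be a fixed forest class of height 0, and fix $\varepsilon>0$. There are a constant $\beta$ and a Las Vegas algorithm that partitions every simple graph $G$ into at most $(1+\varepsilon)a^*_{\mathcal C}(G)+\beta$ members of $\mathcal C$.*

*Proof.* We may assume $\varepsilon\le1/2$ is rational. It suffices to obtain the factor $(1+\varepsilon)^4/(1-\varepsilon)$. All constants below may depend on $\mathcal C$ and $\varepsilon$.

Let $d$ be the largest degree in a member of $\mathcal C$, and let $L=\lceil1/\varepsilon\rceil+1$. Let $W\in\mathcal C$ be the disjoint union of one copy of each tree of $\mathcal C$ with at most $(d+1)^L$ nodes. Call the nodes of $W$ *roles*, and call an ordered pair $\sigma\tau$ of adjacent roles a *type*.

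*Step 1: the linear program.* Take nonnegative variables $y_{u,\sigma}$ for nodes $u$ and roles $\sigma$, and $z_{uv,\sigma\tau}=z_{vu,\tau\sigma}$ for edges $uv$ and types $\sigma\tau$. Minimize $\lambda_0$ subject to
$$\sum_{\sigma\tau}z_{uv,\sigma\tau}=1,\qquad\sum_{v\in N(u)}z_{uv,\sigma\tau}\le y_{u,\sigma},\qquad\sum_\sigma y_{u,\sigma}\le\lambda_0.\tag{2}$$

We claim that the optimum satisfies $\lambda_0\le(1+\varepsilon)a^*_{\mathcal C}(G)$. Write $\mathbf 1$ as a nonnegative combination of spanning subgraphs in $\mathcal C$, with total weight $a^*_{\mathcal C}(G)$. Root their components. For each forest and each residue $i$ modulo $L$, delete the edges whose deeper end has depth congruent to $i$, and give the result $1/(L-1)$ of the original weight. Every edge is still covered with weight exactly 1. The total weight grows by the factor $L/(L-1)\le1+\varepsilon$.

Each component is now isomorphic to a component of $W$. Fixing these isomorphisms gives every node a role in every forest. Let $y_{u,\sigma}$ be the weight of the forests in which $u$ has role $\sigma$. Let $z_{uv,\sigma\tau}$ be the weight of those that contain $uv$ and give its ends the roles $\sigma,\tau$. In one forest, the neighbors of a node have distinct roles. So (2) holds, which proves the claim.

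Take an optimal solution. By (2), $G$ has maximum degree at most $d\lambda_0$. If $\lambda_0$ is bounded by a constant, a constant number of matchings partitions $G$. So assume that $\lambda=(1+\varepsilon)\lambda_0$ is large. Increase the $y$ variables so that $\sum_\sigma y_{u,\sigma}=\lambda$ and $y_{u,\sigma}\ge\varepsilon\lambda_0/|V(W)|$. Then $\pi_{u,\sigma}=y_{u,\sigma}/\lambda$ is a probability distribution on roles, with all entries bounded below by a positive constant.

*Step 2: choosing roles.* Let $B=\lceil\sqrt\lambda\rceil$. For each node $u$ and each $b\in\{1,\dots,B\}$, draw a role $X_{u,b}$ independently from $\pi_u$. Let $n_{uv,\sigma\tau}$ be the number of indices $b$ with $X_{u,b}=\sigma$ and $X_{v,b}=\tau$. For all edges, nodes, indices and types, we require
$$n_{uv,\sigma\tau}\ge(1-\varepsilon)B\,\pi_{u,\sigma}\pi_{v,\tau},\qquad\sum_{v\in N(u):\,X_{v,b}=\tau}\frac{z_{uv,\sigma\tau}}{\pi_{v,\tau}}\le(1+\varepsilon)y_{u,\sigma}.\tag{3}$$

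The first left-hand side is binomial with mean $B\pi_{u,\sigma}\pi_{v,\tau}=\Omega(\sqrt\lambda)$. The second is a sum of bounded terms, which are independent because $G$ is simple. Its mean is at most $y_{u,\sigma}$, and $y_{u,\sigma}=\Omega(\lambda)$. By the Chernoff bound, each requirement fails with probability $\exp(-\Omega(\sqrt\lambda))$. Each shares variables with $O(\lambda^3)$ others. Lemma 2 therefore gives roles satisfying (3), and we fix them.

*Step 3: distributing edges.* Independently, each edge $uv$ draws a type $\sigma\tau$ with probability $z_{uv,\sigma\tau}$. It then draws an index uniformly among the $b$ with $X_{u,b}=\sigma$ and $X_{v,b}=\tau$.

Fix $u$ and $b$, let $\sigma=X_{u,b}$, and let $\tau$ be adjacent to $\sigma$. Consider the edges $uv$ that receive index $b$ and have $X_{v,b}=\tau$. By (3), their expected number is
$$\sum_{v\in N(u):\,X_{v,b}=\tau}\frac{z_{uv,\sigma\tau}}{n_{uv,\sigma\tau}}\le\frac{(1+\varepsilon)y_{u,\sigma}}{(1-\varepsilon)B\pi_{u,\sigma}}=\frac{(1+\varepsilon)\lambda}{(1-\varepsilon)B}=:\mu.$$
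Their number exceeds $(1+\varepsilon)\mu$ with probability $\exp(-\Omega(\sqrt\lambda))$. Each of these events shares variables with $O(\lambda^3)$ others, so Lemma 2 lets us avoid all of them.

*Step 4: forming the forests.* Fix $b$. Replace each edge $uv$ of index $b$ by an edge joining the pairs $(u,X_{v,b})$ and $(v,X_{u,b})$. The resulting graph has maximum degree at most $(1+\varepsilon)\mu$. It is bipartite, since we can place $(u,\tau)$ according to the side of $X_{u,b}$ in a bipartition of $W$. By König's theorem, it splits into at most $(1+\varepsilon)\mu$ matchings.

Let $F$ be the subgraph of $G$ corresponding to one matching. The map $u\mapsto X_{u,b}$ is a homomorphism from $F$ to $W$ that is injective on every neighborhood. It sends each path of $F$ to a non-backtracking walk of the forest $W$, hence to a path. So it is injective on each component of $F$. Every component of $F$ is therefore isomorphic to a subgraph of $W$, and $F\in\mathcal C$.

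We have used at most $B(1+\varepsilon)\mu\le\frac{(1+\varepsilon)^4}{1-\varepsilon}\,a^*_{\mathcal C}(G)$ forests. $\square$

For classes of positive height, the linear relaxation is close to the arboricity. The upper bound below is the standard random choice of centers (compare [3]).

**Lemma 5.** *For every forest class $\mathcal C$ and every multigraph $G$, we have $a(G)\le\lceil a^*_{\mathcal C}(G)\rceil$. If $h(\mathcal C)\ge1$ and $G$ is simple with $a(G)\le a$, where $a\ge2$, then $a^*_{\mathcal C}(G)\le a+O(\log a)$.*

*Proof.* A forest has at most $|U|-1$ edges inside $U$. Hence $e(U)\le a^*_{\mathcal C}(G)(|U|-1)$, and the first claim follows from Lemma 1.

For the second, orient $G$ with out-degrees at most $a$, and add dummy out-neighbors so that every node of $G$ has exactly $a$. Make each node a center independently with probability $p=(\ln a)/a$. Every node of $G$ that is not a center joins a uniformly chosen center among its out-neighbors, if there is one. This gives a star forest. By symmetry, each edge of $G$ belongs to it with the same probability
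$$\frac{(1-p)\bigl(1-(1-p)^a\bigr)}{a}\ge\frac{(1-p)(1-1/a)}{a}=\frac1{a+O(\log a)}.\qquad\square$$

## 3 Complete classification of the approximation thresholds

One construction gives both the extremal and the computational lower bounds. It extends the pigeonhole idea behind the example $st(G)=2a(G)$ of [5], with the available neighborhoods prescribed by a hypergraph.

**Definition 3.** (Tower) Let $H$ be an $r$-uniform hypergraph, let $M\ge1$, and let $e$ be a set of $r$ nodes. The *tower of depth 0 on $e$* is $e$ itself, with no edges. For $j\ge1$, the *tower of depth $j$ on $e$* is built as follows.

- Add $M$ disjoint copies of $V(H)$, called *blocks*, and join each new node to all nodes of $e$. The nodes of $e$ are its *parents*.
- On every copy of a hyperedge in every block, build a tower of depth $j-1$ using new nodes.

A tower is a simple graph whose nodes fall into levels, with $e$ at level 0. Edges join consecutive levels, so it is bipartite. Orienting edges towards parents shows that it is $r$-degenerate, and hence has arboricity at most $r$. For fixed $r$, $M$ and $j$, its size is polynomial in the size of $H$.

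**Lemma 6.** *Let $\mathcal C$ be a forest class of height $h$ with $1\le h<\infty$, and choose $N$ with $T(h+1,N)\notin\mathcal C$. Let $r\ge2$ and $M=N(2r)^r4^r$. Suppose that every coloring of $V(H)$ with $(2r)^r$ colors has a monochromatic hyperedge. Then the tower $G$ of depth $h+1$ satisfies $a_{\mathcal C}(G)\ge(1+1/h)r$.*

*Proof.* Suppose that the edges of $G$ are colored with $K<(1+1/h)r\le2r$ colors, each color class belonging to $\mathcal C$. Consider a tower of depth $j$ on a set $e$ that occurs in the construction. Let $S(e)$ be the set of colors $c$ such that this tower contains a copy of $T(j,N)$ of color $c$ whose root lies in $e$. We prove by induction on $j$ that
$$|S(e)|\ge K-j(K-r).\tag{4}$$

For $j=0$, the tree is a single node, so every color belongs to $S(e)$.

Let $j\ge1$ and $e=\{u_1,\dots,u_r\}$. Assign to each node $v$ of a block the vector of colors of $vu_1,\dots,vu_r$. There are at most $(2r)^r$ such vectors. So each block has a hyperedge $e'$ whose nodes all have the same vector $\varphi$. The entries of $\varphi$ are distinct: otherwise two nodes of $e'$ and two nodes of $e$ would form a monochromatic 4-cycle.

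Label the block with the pair $(\varphi,S(e'))$. There are at most $(2r)^r4^r$ labels, so some $N$ blocks have the same label $(\varphi,S)$. Let $c\in S$ be an entry of $\varphi$, say the $i$-th. In each of these $N$ blocks, some node of the chosen hyperedge is the root of a copy of $T(j-1,N)$ of color $c$. That node is also joined to $u_i$ by an edge of color $c$. The $N$ trees are disjoint and avoid $e$. Together with $u_i$ they form a copy of $T(j,N)$, so $c\in S(e)$.

Exactly $K-r$ colors are missing from $\varphi$. Hence $|S(e)|\ge|S|-(K-r)$, and (4) follows.

For $j=h+1$, the right-hand side of (4) is $(h+1)r-hK>0$. So some color class contains $T(h+1,N)$, a contradiction. $\square$

**Theorem 3.** *Let $\mathcal C$ be a forest class of height $h$ with $1\le h<\infty$, and let $k\ge1$. The maximum of $a_{\mathcal C}(G)$ over all $k$-degenerate graphs is exactly $k+\lceil k/h\rceil$. In particular, the factor $1+1/h$ in Theorem 1 is best possible.*

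*Proof.* The upper bound is Lemma 3 with $D_1=\emptyset$. For $k=1$, a tree outside $\mathcal C$ attains it. For $k\ge2$, apply Lemma 6 to the complete $k$-uniform hypergraph on $k(2k)^k$ nodes. $\square$

When $H$ has a nearly balanced coloring, the same tower needs only about $r$ star forests.

**Lemma 7.** *Let $r=Qq$. Suppose that $V(H)$ can be split into $q$ classes so that every hyperedge has at least $Q-1$ nodes in each class. Then every tower $G$ built from $H$ satisfies $st(G)\le(q+2)(Q+q-1)$. Moreover, the stars can be chosen with their centers at parents.*

*Proof.* Each node of a block inherits its class from $H$. Put $Q$ nodes of level 0 in each class. Then every node has at most $r-(q-1)(Q-1)=Q+q-1$ parents in any class.

Take disjoint sets of colors $A_1,\dots,A_q,A_{\rm even},A_{\rm odd}$, each of size $Q+q-1$. A node $v$ gives distinct colors to the edges joining it to its parents of class $i$, as follows.

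- If $v$ is not of class $i$, it uses $A_i$.
- If $v$ is of class $i$, it uses $A_{\rm even}$ or $A_{\rm odd}$, according to the parity of its level.

Each node uses each color on at most one edge to a parent. A color of $A_i$ joins children outside class $i$ to parents in class $i$. A color of $A_{\rm even}$ or $A_{\rm odd}$ joins children on levels of one parity to parents on levels of the other. So no node is both a child and a parent in the same color, and each color class is a star forest centered at parents. $\square$

Guruswami and Lee proved that the hypotheses of Lemmas 6 and 7 are hard to tell apart.

**Lemma 8.** [12] *For all fixed integers $Q,q,\chi\ge2$, it is NP-hard to distinguish between the following cases for a $Qq$-uniform hypergraph $H$.*

- *$V(H)$ can be split into $q$ classes so that every hyperedge has at least $Q-1$ nodes in each class.*
- *Every coloring of $V(H)$ with $\chi$ colors has a monochromatic hyperedge.*

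**Theorem 4.** *Let $\mathcal C$ be a fixed forest class of height $h$ with $1\le h<\infty$. Fix an integer $q>4h$ and put $r=q^3$. Given a simple bipartite $r$-degenerate graph $G$, it is NP-hard to distinguish between*
$$a_{\mathcal C}(G)\le st(G)\le(1+4/q)\,r\qquad\text{and}\qquad a_{\mathcal C}(G)\ge(1+1/h)\,r.$$

*Proof.* Apply Lemma 8 with $Q=q^2$ and $\chi=(2r)^r$. From $H$, build the tower $G$ of Lemma 6 in polynomial time. Since $h\ge1$, the class $\mathcal C$ contains all star forests, so $a_{\mathcal C}(G)\le st(G)$. In the first case of Lemma 8, Lemma 7 gives
$$st(G)\le(q+2)(q^2+q-1)\le q^3+4q^2.$$
In the second case, Lemma 6 gives $a_{\mathcal C}(G)\ge(1+1/h)r$. $\square$

We can now state the classification.

**Theorem 5.** *Let $\mathcal C$ be a fixed forest class of height $h$, and put*
$$\theta=\begin{cases}1+1/h&\text{if }1\le h<\infty,\\1&\text{if }h=0\text{ or }h=\infty.\end{cases}$$

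*(a) For every $\varepsilon>0$, there are a constant $\beta$ and a Las Vegas algorithm that partitions every simple graph $G$ into at most $(\theta+\varepsilon)a^*_{\mathcal C}(G)+\beta$ members of $\mathcal C$. If $h\ge1$, this also holds for multigraphs.*

*(b) If $1\le h<\infty$, then for all constants $1\le\alpha<\theta$ and $\beta\ge0$, it is NP-hard to partition a simple bipartite graph $G$ into at most $\alpha\,a_{\mathcal C}(G)+\beta$ members of $\mathcal C$.*

*(c) Over simple graphs with $a^*_{\mathcal C}(G)\to\infty$, the upper limit of $a_{\mathcal C}(G)/a^*_{\mathcal C}(G)$ equals $\theta$.*

*Proof.* We distinguish three cases.

- *Case 1: $h=0$.* Part (a) is Theorem 2. Part (c) follows because $a^*_{\mathcal C}\le a_{\mathcal C}$.

- *Case 2: $h=\infty$.* Then $\mathcal C$ contains all forests. By Lemmas 1 and 5, $a_{\mathcal C}(G)=\lceil a^*_{\mathcal C}(G)\rceil$, and an optimal partition can be found in polynomial time.

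- *Case 3: $1\le h<\infty$.* Part (a) follows from Theorem 1 and the bound $a(G)\le\lceil a^*_{\mathcal C}(G)\rceil$.

  For (b), choose $q$ so large that $\alpha(1+4/q)q^3+\beta<\theta q^3$. An algorithm with the stated guarantee would distinguish the two cases of Theorem 4.

  For (c), the upper limit is at most $\theta$ by (a). The extremal graphs of Theorem 3 have $a_{\mathcal C}\ge\theta k$, and they have $a^*_{\mathcal C}\le k+O(\log k)$ by Lemma 5. Their values $a^*_{\mathcal C}$ tend to infinity, since $a_{\mathcal C}\le2\lceil a^*_{\mathcal C}\rceil$. $\square$

For classes of height 1, neither randomization nor an additive term is needed.

**Corollary 1.** *Each of the following parameters has a deterministic polynomial-time 2-approximation, and has no polynomial-time approximation with a smaller constant ratio unless P = NP:*

- *star arboricity;*
- *caterpillar arboricity;*
- *the least number of forests of outward stars that partition an acyclic digraph.*

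*Proof.* Star forests and caterpillar forests both form classes of height 1. For these, use Lemma 1, split each forest into two star forests, and apply Theorem 5(b).

An acyclic digraph of maximum in-degree $k$ needs at least $k$ forests of outward stars. Lemma 3, applied to the reversed digraph, finds $2k$ of them, a bound known from [7]. For the hardness, orient the towers of Theorem 4 from parents to children. The stars of Lemma 7 are then outward stars, and the lower bound of Lemma 6 does not depend on the orientation. $\square$

Finally, we determine how far these polytopes are from having the integer decomposition property.

**Corollary 2.** *Let $\mathcal C$ be a forest class of height $h$ with $1\le h<\infty$, and let $\lambda\ge2$. For every graph $G$, every integer vector of $\lambda P_{\mathcal C}(G)$ is a sum of at most $(1+1/h)\lambda+O((\lambda\log\lambda)^{2/3})$ vertices of $P_{\mathcal C}(G)$. The factor $1+1/h$ cannot be lowered, even for the all-ones vector.*

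*Proof.* Given an integer vector $x\in\lambda P_{\mathcal C}(G)$, replace each edge $f$ by $x_f$ parallel edges. By Lemma 1, this multigraph has arboricity at most $\lceil\lambda\rceil$. Apply Theorem 1, and note that a forest contains at most one copy of each edge. Sharpness is Theorem 5(c). $\square$

## 4 Conclusions

For every forest class, we have found the asymptotic approximation threshold of the covering problem on simple graphs, and shown that it equals the asymptotic integrality gap of the associated polytope. The largest value is 2, and it is attained by the star forest polytope. So the factor lost by splitting forests into star forests cannot be recovered in polynomial time unless P = NP. This lower bound concerns covering, and implies nothing about the best ratio for the Maximum Weight Star Forest Problem.

Three questions remain. First, can the error terms of Theorem 1 be removed, as they can for degenerate graphs? Removing them would give $a+1$ forests of height at most $a$, a sharp form of the statement conjectured in [17]. Second, what are the thresholds on multigraphs for classes of height 0? The proof of Theorem 2 needs a simple graph. Third, what are the best ratios for $h\ge2$ when no additive term is allowed?
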